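\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\cP}{\mathcal P}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf Second order stationary regressors\\ with prescribed eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which sequences occur as the eigenvalues of the covariance operator of a real second order stationary random function on $[0,1]$. The answer is that every summable sequence of positive numbers occurs, with arbitrary multiplicities and with an injective operator. This extends Landau's inverse eigenvalue theorem from Toeplitz matrices to integral operators. It implies that every identifiable functional linear model is isometric to one with a second order stationary regressor. The proof rests on a description of Landau's regular matrices by linear inequalities, which survive the passage to infinite dimension and make the resulting process as smooth as its eigenvalues permit. We illustrate the results with polynomial and exponential decay. For eigenvalues of order $\exp(-j^{2a})$ with $a>1/2$, stationary regressors exist, but none is periodic: each is a superposition of harmonics whose frequencies tend to zero.
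\end{abstract}

\noindent{\it Keywords:} Functional linear model, Karhunen--Lo\`eve expansion, link condition, inverse eigenvalue problem, Toeplitz matrix.

\section{Introduction}\label{sec:intro}
In the functional linear model a real response $Y$ depends on a centered random function $X$ through
\begin{equation}\label{model}
Y=\int_0^1\beta(t)X(t)\,dt+\sigma\epsilon .
\end{equation}
Recovering the slope $\beta$ requires the inversion of the covariance operator $T$ of $X$, so the theory is formulated in terms of the eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ of $T$. Their decay determines the rates of convergence, and their spacing enters the analysis of principal components regression \citep{HH,CMS}.

\citet{J} combines two conditions on the regressor. The first is second order stationarity, $\operatorname{Cov}(X(s),X(t))=c(s-t)$. The second is the link condition
\begin{equation}\label{link}
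1/d\le\lambda_j/\upsilon_j\le d,\qquad j\ge1,
\end{equation}
where $d\ge1$ and $\upsilon$ may be any positive, nonincreasing and summable sequence with $\upsilon_1=1$. His examples are the polynomial case $\upsilon_j=j^{-2a}$, $a>1/2$, and the exponential case $\upsilon_j=\exp(-j^{2a})$, $j\ge2$, $a>0$. We ask whether the two conditions are compatible. Since $d=1$ is allowed, the question is: \emph{which sequences are the eigenvalues of a real stationary covariance on an interval?}

The familiar examples suggest restrictions. Proposition A.1 of \citet{J} states that $T$ is diagonal in the trigonometric basis, where a sine and a cosine of the same frequency share their eigenvalue. This is correct exactly when $c$ is periodic (Remark \ref{rem:per}), a hypothesis which \citet{CJ} make explicit. Paired eigenvalues violate \eqref{link} in the exponential case as soon as $a>1/2$. The usual non-periodic processes do not help. If a spectral density is bounded away from zero on some interval, then comparison with the sine kernel gives $\lambda_j\ge\exp(-Cj\log j)$ for large $j$ \citep{W}. Thus for $\upsilon_j=\exp(-j^2)$, say, neither family contains a regressor satisfying both conditions.

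We show that there is nevertheless no restriction: every positive summable sequence is the exact eigenvalue sequence of an injective stationary covariance operator. Consequently every regressor with injective covariance operator becomes second order stationary after a unitary change of coordinates. We also show that eigenvalues which decay fast enough force a rigid structure on \emph{every} stationary covariance which has them. This explains why the familiar examples miss the exponential case.

For complex processes the question is trivial, since one may attach the $\lambda_j$ to the functions $e^{2\pi\ii kt}$ in any order. For real processes already the matrix version is hard. After work of \citet{DG} it was settled by \citet{L}, who proved by a degree argument that any $n$ real numbers are the eigenvalues of a real symmetric Toeplitz matrix. This is the closest earlier result, and we use it. The later work known to us concerns matrices of a fixed order and is largely numerical; see \citet{CG} and \citet{CSC}. For Hankel operators the infinite dimensional problem was solved by \citet{MPT}, see also \citet{GG}. We know of no corresponding result for real difference kernels on an interval.

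One cannot simply let $n\to\infty$ in Landau's theorem, because eigenvalues do not control frequencies. For instance, the covariances $2\cos(2\pi kt)$, $k\ge1$, all have the eigenvalues $1,1,0,\dots$, and their operators tend weakly to zero. Moreover, a limit of positive definite matrices may acquire a null space. Our main tool is that the class of matrices in which Landau finds his solutions, defined by conditions on eigenvectors, is exactly the class in which differencing a vector lowers its Rayleigh quotient. This inequality does not involve the dimension. It gives compactness, injectivity and smoothness.

Section \ref{sec:not} introduces the notation and recalls Landau's theorem. Section \ref{sec:gen} contains the results for general sequences. Section \ref{sec:ex} applies them to the model \eqref{model} and to the polynomial and exponential cases. The proofs are collected in the Appendix.

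\section{Notations and basic definitions}\label{sec:not}
\paragraph{Stationary covariances.}
A \emph{covariance function} is a continuous, even and positive semidefinite function $c:[-1,1]\to\R$. By the theorems of Krein and Bochner, $c(t)=\int e^{\ii\omega t}\mu(d\omega)$ for a finite symmetric measure $\mu$ on $\R$. We call any such $\mu$ a spectral measure of $c$. For complex $f\in L^2[0,1]$ let
\[
Tf(s)=\int_0^1c(s-t)f(t)\,dt,\qquad \widehat f(\omega)=\int_0^1f(t)e^{\ii\omega t}dt,\qquad Q(f)=\ip{Tf,f}=\int|\widehat f|^2d\mu .
\]
A centered random element of $L^2[0,1]$ is \emph{second order stationary} if its covariance operator has this form. Every $c$ arises in this way from a stationary Gaussian process. The \emph{eigenvalue sequence} $(\lambda_j)$ of $c$ lists the positive eigenvalues of $T$ in nonincreasing order and with multiplicity, followed by zeros if $T$ has finite rank. We put $\Lambda=\sum_j\lambda_j=c(0)=\mu(\R)$.

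A function is even or odd if $f(1-t)=f(t)$ or $f(1-t)=-f(t)$, respectively. The operator $T$ preserves both classes. The trigonometric basis consists of the even functions $\psi_1=1$, $\psi_{2j}(t)=\sqrt2\cos(2\pi jt)$ and the odd functions $\psi_{2j+1}(t)=\sqrt2\sin(2\pi jt)$, $j\ge1$.

\begin{rem}\label{rem:per}
Call $c$ \emph{periodic} if $c(s)=c(s-1)$ on $[0,1]$. In that case $T$ is a circular convolution and is diagonal in $\{\psi_j\}$. Otherwise, as for $c(t)=e^{-|t|}$, the function $T\psi_1(s)=\int_{s-1}^sc(t)\,dt$ is not constant, so $\ip{T\psi_j,\psi_1}\ne0$ for some $j\ge2$. For $\beta=\psi_j$ the first coefficient of the estimator of \citet{J} then converges to $\ip{T\psi_j,\psi_1}/Q(\psi_1)\ne0$. That estimator therefore requires periodicity.\hfill$\square$
\end{rem}

\paragraph{Red covariances.}
Let $H_0^1$ be the space of absolutely continuous $u:[0,1]\to\C$ with $u'\in L^2[0,1]$ and $u(0)=u(1)=0$. We call $c$ \emph{red} if
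\begin{equation}\label{red}
Q(u')\,\|u\|^2\le Q(u)\,\|u'\|^2\qquad\text{for all }u\in H_0^1 .
\end{equation}
Since $Q(u')=\int\omega^2|\widehat u|^2d\mu$, this says that the process filtered by $u$ has no larger mean square frequency than white noise filtered by $u$. By Chebyshev's integral inequality, every covariance with a spectral density that is nonincreasing in $|\omega|$ is red. Condition \eqref{red} also admits singular spectral measures, which we shall need.

\paragraph{Regular Toeplitz matrices.}
Given real numbers $\alpha_0,\dots,\alpha_{n-1}$, put $\alpha_{-k}=\alpha_k$ and $A_m=(\alpha_{k-l})_{k,l=1}^m$ for $m\le n$. Let $\lambda_j(A_m)$ be the $j$-th largest eigenvalue. A vector has parity $\eta\in\{1,-1\}$ if reversing its coordinates multiplies it by $\eta$. The matrix $A_n$ is \emph{regular} if, for every $m\le n$, the eigenvalues of $A_m$ are simple and the eigenvector for $\lambda_j(A_m)$ has parity $(-1)^{j-1}$.

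\begin{theo}[\citealp{L}]\label{th:landau}
Any $n$ distinct real numbers are the eigenvalues of a regular Toeplitz matrix of order $n$.
\end{theo}

\section{Prescribed eigenvalues in the general case}\label{sec:gen}
\paragraph{The matrix inequality.}
Regularity turns out to be the discrete form of \eqref{red}. For $u\in\C^{n-1}$ let $\nabla u=(u,0)-(0,u)\in\C^n$.

\begin{theo}\label{th:cone}
A real symmetric Toeplitz matrix $A_n$, $n\ge2$, is regular if and only if
\begin{equation}\label{dred}
\ip{A_n\nabla u,\nabla u}\,\|u\|^2<\ip{A_{n-1}u,u}\,\|\nabla u\|^2\qquad\text{for all }u\in\C^{n-1}\setminus\{0\}.
\end{equation}
\end{theo}

\begin{rem}
Condition \eqref{dred} is linear in the matrix, so the regular matrices form a convex cone. Interlacing of the even and odd spectra under a monotonicity assumption on the symbol goes back to \citet{T}. What we need is the opposite direction: interlacing at all orders up to $n$ forces a weak form of monotonicity.\hfill$\square$
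\end{rem}

\paragraph{Existence.}
The following is our main result.

\begin{theo}\label{th:main}
Every summable sequence $\lambda_1\ge\lambda_2\ge\dots\ge0$ is the eigenvalue sequence of a red covariance function. Orthonormal eigenfunctions for the positive $\lambda_j$ can be chosen such that $\phi_j(1-t)=(-1)^{j-1}\phi_j(t)$. If all $\lambda_j$ are positive, then the covariance operator is injective.
\end{theo}

\begin{rem}
Summability is necessary, so the theorem describes all eigenvalue sequences. It also gives a converse to the representation of \citet{KS}: for independent standard normal $Z_j$, every convergent series $\sum_j\lambda_jZ_j^2$ with $\lambda_j\ge0$ has the law of $\int_0^1X(t)^2dt$ for some real stationary Gaussian process $X$. The proof uses Theorem \ref{th:landau} and a subsequence, and it gives no formula for $c$.\hfill$\square$
\end{rem}

\paragraph{Smoothness.}
Fast decay of the eigenvalues does not in general make a stationary process smooth, as lacunary Fourier series show. For red covariances it does.

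\begin{prop}\label{pr:smooth}
Let $c$ have the eigenvalue sequence $(\lambda_j)$ and the spectral measure $\mu$. For all integers $m\ge1$,
\begin{equation}\label{sm1}
\sum_{j>m}\lambda_j\le\mu(|\omega|>m/4)+\Lambda e^{-2m}.
\end{equation}
If $c$ is red, then also
\begin{equation}\label{sm2}
\mu([\xi-1,\xi+1])\le10\lambda_m+\Lambda e^{-2m}\qquad\text{for }|\xi|\ge20m .
\end{equation}
Hence, for $s>0$, the condition $\sum_jj^{2s}\lambda_j<\infty$ is always necessary for $\int|\omega|^{2s}d\mu<\infty$, and it is sufficient if $c$ is red.
\end{prop}

The bound \eqref{sm1} is a routine consequence of polynomial approximation and serves as the benchmark for \eqref{sm2}. Together they show that no stationary process with the same eigenvalues has more mean square derivatives than the one in Theorem \ref{th:main}.

\paragraph{Paired eigenvalues.}
If the ordered eigenvalues are paired as in \citet{J}, the construction returns the periodic model.

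\begin{prop}\label{pr:pair}
Let $c$ be as in Theorem \ref{th:main}. If $\lambda_{2j}=\lambda_{2j+1}$ for all $j\ge1$, then $c(t)=\lambda_1+2\sum_{j\ge1}\lambda_{2j}\cos(2\pi jt)$.
\end{prop}

\section{The functional linear model and the link condition}\label{sec:ex}
\paragraph{Reduction to a stationary regressor.}
The slope in \eqref{model} is identifiable if the covariance operator is injective. Nothing more is needed for the next assertion.

\begin{coro}\label{co:model}
Let $X$ be a centered random element of a real separable Hilbert space $\mathbb H$ of infinite dimension, with $\mathbb E\|X\|^2<\infty$ and injective covariance operator. There is a unitary map $U:\mathbb H\to L^2[0,1]$, depending only on that operator, such that $UX$ is second order stationary with a red covariance function.
\end{coro}

\begin{rem}
We have $\ip{\beta,X}=\ip{U\beta,UX}$. The two models therefore have the same responses, eigenvalues and principal component scores, and their slopes have the same coefficients in the respective eigenbases. Principal components regression and Tikhonov regularization commute with unitary maps. Hence any bound for their estimation or prediction error which holds for all second order stationary regressors, under assumptions on these quantities and on the error term, holds without stationarity. The comparison with \citet{HH} made in \citet{J} should thus be read as the gain from a known eigenbasis, which periodicity provides.\hfill$\square$
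\end{rem}

\paragraph{Rapidly decaying eigenvalues.}
The next result concerns all covariance functions, red or not.

\begin{theo}\label{th:rigid}
Let the eigenvalue sequence of a covariance function $c$ be positive and satisfy
\begin{equation}\label{fast}
\sum_{j\ge2}(j\log\lambda_j)^2\,\frac{\lambda_j}{\lambda_{j-1}}<\infty .
\end{equation}
Then $T$ is injective, and there are $m_k>0$ and distinct $\omega_k\ge0$ such that
\begin{equation}\label{ap}
c(t)=\sum_{k=1}^\infty m_k\cos(\omega_kt),\qquad\sum_{k=1}^\infty\omega_k^2<\infty .
\end{equation}
\end{theo}

\begin{rem}
Injectivity cannot be dropped from Corollary \ref{co:model}. By Theorem \ref{th:rigid}, a covariance operator with the positive eigenvalues $e^{-j^2}$ and a nontrivial null space is not unitarily equivalent to a stationary one. We do not determine which sequences admit a null space.\hfill$\square$
\end{rem}

\paragraph{The polynomial and the exponential case.}
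We return to the two examples of the introduction.

\begin{prop}\label{pr:ex}
For every $\upsilon$ and $d\ge1$ as in \eqref{link} there is a stationary Gaussian regressor with injective covariance operator which satisfies \eqref{link}. Moreover:
\begin{itemize}
\item[(i)] in the polynomial case it can be chosen with $\mu([\xi-1,\xi+1])\le C(1+|\xi|)^{-2a}$ for all $\xi$, where $C$ depends only on $a$;
\item[(ii)] in the exponential case with $a\le1/2$ and $d\ge e$ it can be chosen periodic;
\item[(iii)] in the exponential case with $a>1/2$, every covariance function satisfying \eqref{link} has the form \eqref{ap}, and none is periodic.
\end{itemize}
\end{prop}

\appendix
\section{Appendix}
\subsection{Proofs of Section \ref{sec:gen}}
We first fix some notation. Identify real polynomials in $x=\cos\theta$ with even trigonometric polynomials. Given $A_n$, define linear functionals on the polynomials of degree at most $n-1$ by
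\[
\ell(\cos k\theta)=\alpha_k,\qquad \ell_0(p)=\frac1\pi\int_0^\pi p(\cos\theta)\,d\theta .
\]
For a real vector $u$ put $p_u(\cos\theta)=|\sum_ku_ke^{\ii k\theta}|^2$, and for a complex one put $p_u=p_{\re u}+p_{\im u}$. Then $\ip{A_mu,u}=\ell(p_u)$ and $\|u\|^2=\ell_0(p_u)$ for $u\in\C^m$, $m\le n$, and $p_{\nabla u}=2(1-x)p_u$. Let $\cP_m$ be the cone of polynomials of degree at most $m$ which are nonnegative on $[-1,1]$. By the Fej\'er--Riesz theorem, $\cP_{n-2}=\{p_u:u\in\R^{n-1}\}$. The right side of \eqref{dred} minus its left side equals $2\Phi(p_u)$, where
\[
\Phi(p)=\ell(xp)\,\ell_0(p)-\ell(p)\,\ell_0(xp).
\]
So \eqref{dred} means that $\Phi>0$ on $\cP_{n-2}\setminus\{0\}$.

We also use the orthonormal sine basis $s^{(1)},\dots,s^{(n-1)}$ of $\R^{n-1}$ and the orthonormal cosine basis $z^{(0)},\dots,z^{(n-1)}$ of $\R^n$. Here $z^{(0)}_k=n^{-1/2}$ and, for $1\le j<n$,
\[
s^{(j)}_k=\sqrt{2/n}\,\sin\frac{\pi jk}n,\qquad z^{(j)}_k=\sqrt{2/n}\,\cos\frac{\pi j(k-1/2)}n .
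\]
They satisfy $\nabla s^{(j)}=\rho_jz^{(j)}$ with $\rho_j=2\sin(\pi j/(2n))$. The proofs use Lemmas \ref{le:local}--\ref{le:inj}, which are established at the end of this subsection.

\paragraph{Proof of the matrix inequality.}
\begin{proof}[Proof of Theorem \ref{th:cone}]
We use induction on $n$. For $n=2$ both conditions say $\alpha_1>0$. Let $n\ge3$.

\emph{Sufficiency.} If $A_n$ satisfies \eqref{dred}, then $\Phi>0$ on $\cP_{n-3}\setminus\{0\}$, so $A_{n-1}$ is regular. Suppose $A_n$ has a multiple eigenvalue $\nu$. It then has an eigenvector $(u,0)$ for $\nu$. Since $A_{n-1}u=\nu u$, the vector $u$ has a parity, and reversing the coordinates shows that $(0,u)$ is an eigenvector for $\nu$ too. This gives equality in \eqref{dred}, a contradiction.

Thus the eigenvalues are simple on the convex set defined by \eqref{dred}, and by continuity the parities are constant on it. The set contains the tridiagonal matrix with $\alpha_1=1$ and $\alpha_k=0$ for $|k|\ne1$, because there $\ell(p)=2\ell_0(xp)$ and $\Phi>0$ by the Cauchy--Schwarz inequality. The $j$-th eigenvector of that matrix is $(\sin(\pi jk/(n+1)))_k$, of parity $(-1)^{j-1}$. Hence $A_n$ is regular.

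\emph{Necessity.} Let $A_n$ be regular. By induction $\Phi(p_u)>0$ for all $u\in\R^{n-1}\setminus\{0\}$ with $u_1u_{n-1}=0$. Suppose that \eqref{dred} fails. Then for some sign $\eta$ the compact set
\[
K=\{u\in\R^{n-1}:\|u\|=1,\ \eta u_1u_{n-1}\ge0,\ \Phi(p_u)\le0\}
\]
is not empty, and $\eta u_1u_{n-1}>0$ on $K$. Let $\tau\ge0$ be the maximum of $-\Phi(p_u)/(\eta u_1u_{n-1})$ on $K$, and let $u$ attain it. Let $\widetilde A_n$ arise from $A_n$ by adding $\eta\tau$ to the corner entry $\alpha_{n-1}$. Its functional is
\[
\widetilde\Phi(p_v)=\Phi(p_v)+\eta\tau\,v_1v_{n-1}\|v\|^2,\qquad v\in\R^{n-1}.
\]
It vanishes at $p_u$. It is nonnegative whenever $\eta v_1v_{n-1}>0$, that is, on all of $\cP_{n-2}$ where the coefficient of $x^{n-2}$ has the sign $\eta$. By Lemma \ref{le:local}, $(u,0)$ and $(0,u)$ are eigenvectors of $\widetilde A_n$ for one eigenvalue $\nu$.

In particular $A_{n-1}u=\nu u$, say $\nu=\lambda_j(A_{n-1})$. The parity $(-1)^{j-1}$ of $u$ equals $\eta$, the sign of $u_1u_{n-1}$. The adjugate of $A_{n-1}-\nu$ is a nonzero multiple of $uu^t$, and $u_{n-1}\ne0$, so $\nu$ is not an eigenvalue of $A_{n-2}$. By Cauchy's interlacing theorem exactly the first $j-1$ eigenvalues of $A_{n-2}$ exceed $\nu$.

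The vectors $u^\pm=(u,0)\pm(0,u)$ have parity $\pm\eta$ and first coordinate $u_1\ne0$. The matrices $A_n$ and $\widetilde A_n$ differ only in two corners. Hence $(A_n-\nu)u^\pm$ vanishes outside the coordinates $1$ and $n$, and
\[
\ip{(A_n-\nu)u^\pm,u^\pm}=\mp2\tau u_1^2 .
\]
The space of vectors of parity $\pm\eta$ is the direct sum of $\R u^\pm$ and of the vectors $(0,v,0)$ of that parity. This sum is orthogonal for the form of $A_n-\nu$, which on the second summand is the form of $A_{n-2}-\nu$. Let $N_\pm$ be the number of $k<j$ with $(-1)^{k-1}=\pm\eta$. By Sylvester's law of inertia and the regularity of $A_{n-2}$, the matrix $A_n$ has exactly $N_+$ eigenvalues of parity $\eta$ in $(\nu,\infty)$, and exactly $N_-+1$ eigenvalues of parity $-\eta$ in $[\nu,\infty)$. As $A_n$ is regular, the first fact gives $\lambda_j(A_n)\le\nu$ and the second gives $\lambda_{j+1}(A_n)\ge\nu$. This contradicts $\lambda_j(A_n)>\lambda_{j+1}(A_n)$.
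\end{proof}

\paragraph{Proof of existence.}
\begin{proof}[Proof of Theorem \ref{th:main}]
Let $\Lambda=\sum_j\lambda_j$. For each $n\ge2$, Theorem \ref{th:landau} provides a regular matrix $A_n$ with
\[
\lambda_j(A_n)=\lambda_j+1/(jn^2),\qquad 1\le j\le n .
\]
Its entries depend on $n$, and $A_{n-1}$ denotes its leading block. By Theorem \ref{th:cone} it satisfies \eqref{dred}. It is positive definite, so the truncated trigonometric moment problem has a solution: there is a symmetric measure $\mu_n$ on $[-\pi n,\pi n]$ such that $c_n(t)=\int e^{\ii\omega t}d\mu_n$ satisfies $c_n(k/n)=n\alpha_k$ for $|k|<n$. Its mass is $\tr A_n\le\Lambda+1$. With the unit vectors $e_\omega=n^{-1/2}(e^{\ii\omega k/n})_{k=1}^n$ we have
\begin{equation}\label{rep}
\ip{A_nv,v}=\int|\ip{v,e_\omega}|^2\mu_n(d\omega),\qquad v\in\R^n .
\end{equation}

\emph{Tightness.} Apply \eqref{two:d} to $u=s^{(j)}$ and divide by $\rho_j^2$. Since $\rho_m/\rho_j\le\pi m/(2j)$, we obtain
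\[
\ip{A_nz^{(j)},z^{(j)}}\le5(m/j)^2\ip{A_{n-1}s^{(j)},s^{(j)}}+2\lambda_m(A_n),\qquad 1\le m,j<n .
\]
Fix $\delta\in(0,1)$ and an integer $N\ge1/\delta$. For $j>N$ choose $m=\lceil\delta j\rceil\le2\delta j$. Summation over $j$ gives
\begin{equation}\label{tail}
\sum_{N<j<n}\ip{A_nz^{(j)},z^{(j)}}\le20\delta^2(\Lambda+1)+2\sum_{j>N}\lambda_{\lceil\delta j\rceil}+\frac2n .
\end{equation}
For $0<|\omega|\le\pi n$ the partial sums of $\sum_ke^{\ii\omega k/n}$ are bounded by $\pi n/|\omega|$. The function $\cos(\pi jt)$ has variation $2j$ on $[0,1]$. So summation by parts yields $|\ip{z^{(j)},e_\omega}|\le\sqrt2\pi(1+2j)/|\omega|$. Hence there is $R_N$, not depending on $n$, such that
\[
\sum_{N<j<n}|\ip{z^{(j)},e_\omega}|^2=1-\sum_{j\le N}|\ip{z^{(j)},e_\omega}|^2\ge\frac12
\]
for $n>N$ and $R_N<|\omega|\le\pi n$. By \eqref{rep} and \eqref{tail},
\[
\limsup_{n\to\infty}\mu_n(|\omega|>R_N)\le40\delta^2(\Lambda+1)+4\sum_{j>N}\lambda_{\lceil\delta j\rceil}.
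\]
The right side becomes arbitrarily small if we first choose $\delta$ small and then $N$ large. Thus $(\mu_n)$ is tight. Along a subsequence it converges weakly to a finite symmetric measure $\mu$, and $c_n$ converges uniformly on $[-1,1]$ to the covariance function $c$ of $\mu$.

\emph{The eigenvalues.} We pass to step kernels, a device of Widom \citep[see][]{BBG}. Let $T_n$ have the kernel $c_n((\lceil ns\rceil-\lceil nt\rceil)/n)$. It acts as $A_n$ on the functions which are constant on each interval $((k-1)/n,k/n]$, and it vanishes on their orthogonal complement. So its positive eigenvalues are $\lambda_1(A_n),\lambda_3(A_n),\dots$ on the even functions and $\lambda_2(A_n),\lambda_4(A_n),\dots$ on the odd functions. The kernels converge uniformly to $c(s-t)$, hence $\|T_n-T\|\to0$. By the min--max principle, $T$ has the eigenvalue sequence $(\lambda_{2k-1})$ on the even and $(\lambda_{2k})$ on the odd functions.

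\emph{Redness and injectivity.} Let $u\in H_0^1$ be continuously differentiable and put $v=(u(k/n))_{k=1}^{n-1}$. By convergence of Riemann sums,
\[
\frac{\|v\|^2}n\to\|u\|^2,\quad n\|\nabla v\|^2\to\|u'\|^2,\quad\frac{\ip{A_{n-1}v,v}}n\to Q(u),\quad n\ip{A_n\nabla v,\nabla v}\to Q(u').
\]
So \eqref{dred} gives \eqref{red} for such $u$, and by density for all $u\in H_0^1$. The last assertion follows from Lemma \ref{le:inj}.
\end{proof}

\paragraph{Proofs of the further properties.}
\begin{proof}[Proof of Proposition \ref{pr:smooth}]
Let $P$ be the orthogonal projection onto the polynomials of degree less than $m$. By Ky Fan's inequality,
\[
\sum_{j>m}\lambda_j\le\tr((I-P)T)=\int\|(I-P)e^{\ii\omega\,\cdot}\|^2\mu(d\omega).
\]
The norm is at most one. For $|\omega|\le m/4$, Taylor's formula at $1/2$ bounds it by $(|\omega|/2)^m/m!\le(e/8)^m\le e^{-m}$. This proves \eqref{sm1}.

For \eqref{sm2} let $\xi\ge20m$, which suffices by symmetry. Let $\chi$ be the convolution of two uniform densities on $[0,1/4]$ and $m$ uniform densities on $[0,1/(2m)]$. Then $\chi\in H_0^1$, and the first two factors give $\|\chi\|^2\le8/3$ and $\|\chi'\|^2\le128$. The remaining factors give $|\widehat\chi(\omega)|\le(4m/|\omega|)^m$. Since $\chi$ is a probability density on $[0,1]$, we also have $|\widehat\chi(\omega)|^2\ge\cos^2(1/2)\ge3/4$ for $|\omega|\le1$.

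The function $u(t)=e^{-\ii\xi t}\chi(t)$ satisfies $\|u'\|^2=\xi^2\|\chi\|^2+\|\chi'\|^2\le3\xi^2$. Therefore \eqref{two:c} gives
\[
\int(\omega^2-2\pi^2m^2)\,|\widehat\chi(\omega-\xi)|^2\mu(d\omega)\le6\lambda_m\xi^2 .
\]
Note that $2\pi^2m^2\le\xi^2/20$. On $[\xi-1,\xi+1]$ the integrand is at least $3\xi^2/5$. It can be negative only for $|\omega|<5m$, where $|\widehat\chi(\omega-\xi)|\le(4/15)^m\le e^{-m}$. Hence $\frac35\mu([\xi-1,\xi+1])\le6\lambda_m+\Lambda e^{-2m}/20$, which implies \eqref{sm2}.

For the last assertion, multiply \eqref{sm1} by $m^{2s-1}$ and sum over $m$. In the other direction, cover $[20m,20(m+1)]$ by ten of the intervals in \eqref{sm2}, multiply by $m^{2s}$ and sum.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:pair}]
Compute the traces of $T$ on the even and on the odd functions, once in the eigenbasis and once in the trigonometric basis. Subtraction gives
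\[
\lambda_1-Q(\psi_1)+\sum_{j\ge1}\{Q(\psi_{2j+1})-Q(\psi_{2j})\}=\sum_{j\ge1}(\lambda_{2j}-\lambda_{2j+1})=0 .
\]
Each term in braces is nonnegative, by \eqref{red} with $u=\psi_{2j+1}$. Hence $Q(\psi_1)=\lambda_1$, so $\psi_1$ is an eigenfunction and $c$ is periodic by Remark \ref{rem:per}. Write $c(t)=\kappa_0+2\sum_{j\ge1}\kappa_j\cos(2\pi jt)$. For $u(t)=e^{2\pi\ii jt}-e^{2\pi\ii(j+1)t}$, $j\ge0$, inequality \eqref{red} reduces to $\kappa_j\ge\kappa_{j+1}$. So the eigenvalue sequence is $\kappa_0,\kappa_1,\kappa_1,\kappa_2,\kappa_2,\dots$, and the formula follows.
\end{proof}

\paragraph{Technical assertions.}
\begin{lem}\label{le:local}
Let $n\ge3$ and let $u\in\R^{n-1}$ be a unit vector. Suppose that $\Phi(p_u)=0$ and that $\Phi\ge0$ on a neighbourhood of $p_u$ in $\cP_{n-2}$. Then $(u,0)$ and $(0,u)$ are eigenvectors of $A_n$ for the eigenvalue $\ell(p_u)$.
\end{lem}
\begin{proof}
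Write $p=p_u$. Subtracting $\ell(p)$ times the identity from $A_n$ does not change $\Phi$. So assume $\ell(p)=0$, and then $\ell(xp)=\Phi(p)=0$. Put
\[
r_k=\sum_{l=1}^{n-1}\alpha_{k-l}u_l,\qquad0\le k\le n .
\]
Since $A_n(u,0)=(r_1,\dots,r_n)$ and $A_n(0,u)=(r_0,\dots,r_{n-1})$, we have to show that $r=0$.

Let $x_0=\ell_0(xp)=\cos\theta_0$, where $0<\theta_0<\pi$, and let $y=x-x_0$. Replacing $x$ by $y$ in the definition of $\Phi$ does not change it, and $\ell(p)=\ell(yp)=\ell_0(yp)=0$. Hence
\begin{equation}\label{exp}
\Phi(p+q)=\ell(yq)\{1+\ell_0(q)\}-\ell(q)\,\ell_0(yq),\qquad\deg q\le n-2 .
\end{equation}
Taking $q=\delta p_v$ with $\delta\downarrow0$ shows that $\ell(yp_v)\ge0$ for all $v\in\R^{n-1}$. Now $\ell(yp_v)=\ip{Bv,v}$, where $B$ is the Toeplitz matrix of order $n-1$ with entries $b_k=(\alpha_{k-1}+\alpha_{k+1})/2-x_0\alpha_k$. So $B$ is positive semidefinite, and $\ell(yp)=0$ gives $Bu=0$. This says that $r_{k-1}+r_{k+1}=2x_0r_k$ for $1\le k<n$. Therefore $r_k=\re(\zeta e^{\ii k\theta_0})$ for some $\zeta\in\C$.

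Let $g=\sum_ku_ke^{\ii k\theta_0}$. Then
\[
\re(\zeta g)=\sum_kr_ku_k=\ell(p)=0,\qquad\re(\zeta ge^{\ii\theta_0})=\sum_kr_{k+1}u_k=\ell(xp)=0 ,
\]
so $\zeta g=0$. If $\zeta=0$ we are done.

Suppose that $g=0$. The real polynomial with coefficients $u_k$ then vanishes at $e^{\pm\ii\theta_0}$. Thus $n\ge4$ and $u_k=(v_{k-1}+v_{k+1})/2-x_0v_k$ for a real sequence $v$ supported on $\{2,\dots,n-2\}$. It follows that $p=y^2p_v$ and $r_k=\sum_lb_{k-l}v_l$ for $0\le k\le n$. Put $\kappa=\ell(yp_v)\ge0$. We move the double zero by taking $q=(\delta^2-2\delta y)p_v$, so that $p+q=(y-\delta)^2p_v\in\cP_{n-2}$. We have
\[
\ell(yq)=\kappa\delta^2,\qquad\ell(q)=-2\kappa\delta+O(\delta^2),\qquad\ell_0(yq)=-2\delta+O(\delta^2).
\]
By \eqref{exp}, $\Phi(p+q)=-3\kappa\delta^2+O(\delta^3)$, which forces $\kappa=0$. The two shifts $(v_{k\pm1})_{k=1}^{n-1}$ have the same polynomial $p_v$, so they lie in the null space of $B$. This says that $r_{k\pm1}=0$ for $1\le k<n$, that is, $r=0$.
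\end{proof}

\begin{lem}\label{le:two}
Let $c$ be red. If $w\in H_0^1$ is real with $\|w\|=1$ and $\|w'\|\le r$, then for all $u\in H_0^1$
\begin{equation}\label{two}
Q(u')\le2r^2Q(u)+2Q(w)\|u'\|^2 .
\end{equation}
Moreover, for all $u\in H_0^1$ and $m\ge1$,
\begin{equation}\label{two:c}
Q(u')\le2\pi^2m^2Q(u)+2\lambda_m\|u'\|^2 .
\end{equation}
If $A_n$ is positive semidefinite and satisfies \eqref{dred}, then for $u\in\R^{n-1}$ and $1\le m<n$
\begin{equation}\label{two:d}
\ip{A_n\nabla u,\nabla u}\le2\rho_m^2\ip{A_{n-1}u,u}+2\lambda_m(A_n)\|\nabla u\|^2 .
\end{equation}
\end{lem}
\begin{proof}
All quadratic forms involved are sums of their values on the real and the imaginary part. So let $u\ne0$ be real, and put $\gamma=\|u'\|/r$. Inequality \eqref{red} for $u+\ii\gamma w$ gives
\[
Q(u')\le Q(u')+\gamma^2Q(w')\le\frac{\|u'\|^2+\gamma^2r^2}{\|u\|^2+\gamma^2}\,\{Q(u)+\gamma^2Q(w)\}.
\]
The fraction is at most $2r^2$, which proves \eqref{two}.

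The real span of $\sin(\pi jt)$, $1\le j\le m$, has dimension $m$. By the min--max principle it contains a unit vector $w$ with $Q(w)\le\lambda_m$. Since $\|w'\|\le\pi m$, we obtain \eqref{two:c}.

For \eqref{two:d} use the same computation with $\nabla$ in place of the derivative. The span of $s^{(1)},\dots,s^{(m)}$ contains a unit vector $w$ with $\ip{A_{n-1}w,w}\le\lambda_m(A_{n-1})\le\lambda_m(A_n)$, and $\|\nabla w\|\le\rho_m$.
\end{proof}

\begin{lem}\label{le:inj}
If $c$ is red and $T$ has infinite rank, then $T$ is injective.
\end{lem}
\begin{proof}
Suppose that $Th=0$ with $h\ne0$. The support $S$ of $\mu$ consists of zeros of the entire function $\widehat h$, so it has no finite accumulation point. It is infinite because $T$ has infinite rank. Hence $S$ is unbounded.

We first show that $Q(w)>0$ for all $w\in H_0^1\setminus\{0\}$. Otherwise there is a real unit vector $w\in H_0^1$ with $Q(w)=0$, and \eqref{two} gives $Q(u')\le2\|w'\|^2Q(u)$ on $H_0^1$. Choose $\xi\in S$ with $\xi^2>2\|w'\|^2$. If $f\in L^2[0,1]$ and $\widehat f(\xi)=0$, then the function $e^{-\ii\xi t}\int_0^tf(s)e^{\ii\xi s}ds$ lies in $H_0^1$ and has the transform $\ii\widehat f(\omega)/(\omega-\xi)$. Start from $h$ and repeat this division until the zero at $\xi$ is removed. We obtain $u\in H_0^1$ with $\widehat u(\xi)\ne0$ and $\widehat u=0$ on $S\setminus\{\xi\}$. Then $Q(u')=\xi^2Q(u)>0$, a contradiction.

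Next let $N(R)$ be the number of points of $S$ in $(-R,R)$. The complex span of $\sin(\pi jt)$, $1\le j\le N(R)+1$, contains some $u\ne0$ whose transform vanishes at these points. Then $Q(u')\ge R^2Q(u)$ and $Q(u)>0$. So \eqref{red} yields
\[
R\le\|u'\|/\|u\|\le\pi(N(R)+1).
\]
Thus $N(R)\ge k$ for $R\in(\pi k,\pi(k+1))$. As $S$ is symmetric, $N(R)$ is either even for all $R>0$ or odd for all $R>0$. So for every second $k$ the bound improves to $k+1$. The resulting lower bound differs from $R/\pi$ by a $2\pi$-periodic function with mean zero. Hence
\begin{equation}\label{count}
\int_1^R\frac{N(t)}t\,dt\ge\frac R\pi-O(1).
\end{equation}

We conclude by Jensen's formula, as in the completeness theorems of \citet{Lev}. The entire function $F(z)=e^{-\ii z/2}\widehat h(z)$ vanishes on $S$. By the Cauchy--Schwarz inequality, $|F(z)|\le\|h\|\,e^{|\im z|/2}|\im z|^{-1/2}$. Therefore
\[
\int_1^R\frac{N(t)}t\,dt\le\frac1{2\pi}\int_0^{2\pi}\log|F(Re^{\ii\theta})|\,d\theta+O(1)\le\frac R\pi-\frac12\log R+O(1).
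\]
For large $R$ this contradicts \eqref{count}.
\end{proof}

\subsection{Proofs of Section \ref{sec:ex}}
\paragraph{The reduction.}
\begin{proof}[Proof of Corollary \ref{co:model}]
The covariance operator $\Gamma$ of $X$ has an orthonormal eigenbasis $(f_j)$ with positive, nonincreasing and summable eigenvalues. Let $T$ and $(\phi_j)$ be given by Theorem \ref{th:main} for this sequence. Since $T$ is injective, $(\phi_j)$ is an orthonormal basis of $L^2[0,1]$. So $Uf_j=\phi_j$ defines a unitary map, and $UX$ has the covariance operator $U\Gamma U^*=T$.
\end{proof}

\paragraph{Rapid decay.}
\begin{proof}[Proof of Theorem \ref{th:rigid}]
Choose real orthonormal eigenfunctions $\phi_j$ for the $\lambda_j$, each even or odd. They are continuous, and $|\phi_j(1)|=|\phi_j(0)|$. By Mercer's theorem $x(t)=(\sqrt{\lambda_j}\phi_j(t))_{j\ge1}$ is a continuous curve in $\ell^2$ with $\ip{x(s),x(t)}=c(s-t)$. We show that $x'=Wx$ for a skew-symmetric Hilbert--Schmidt operator $W$.

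\emph{Boundary values.} The following computation is a form of the identity of \citet{D}. For $0\le L\le1$ let $G_L=\int_0^Lx(t)\otimes x(t)\,dt$, so that $G_L\le G_1=\operatorname{diag}(\lambda_j)$. By stationarity, $x(t)\mapsto x(L-t)$ extends to a unitary map of the closed span of $\{x(t):t\le L\}$, and this map commutes with $G_L$. Hence for $\delta>0$
\begin{align*}
\frac d{dL}\log\det(I+G_L/\delta)&=\ip{(\delta+G_L)^{-1}x(L),x(L)}\\
&=\ip{(\delta+G_L)^{-1}x(0),x(0)}\ge\ip{(\delta+G_1)^{-1}x(0),x(0)} .
\end{align*}
Integration over $L$ gives $\sum_k\lambda_k\phi_k(0)^2/(\delta+\lambda_k)\le\sum_k\log(1+\lambda_k/\delta)$. By \eqref{fast}, $\lambda_j/\lambda_{j-1}\to0$, so $\sum_{k>j}\lambda_k/\lambda_j$ is bounded. Taking $\delta=\lambda_j$, we find a constant $C$ such that for all large $j$
\begin{equation}\label{bv}
\sum_{k\le j}\phi_k(0)^2\le2j\log(2\lambda_1/\lambda_j)+2\sum_{k>j}\lambda_k/\lambda_j\le Cj|\log\lambda_j| .
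\end{equation}

\emph{Derivatives.} We use the classical fact that $T$ commutes with differentiation up to boundary terms. As $c$ is only continuous, we give the argument. Extend $c$ to $\R$ by a spectral measure, and extend $\phi_j$ by $\lambda_j\phi_j(s)=\int_0^1c(s-t)\phi_j(t)\,dt$. The difference quotient $g_\tau=(\phi_j(\cdot+\tau)-\phi_j)/\tau$ on $[0,1]$ satisfies
\[
(T-\lambda_j)g_\tau(s)=\frac1\tau\Bigl(\int_1^{1+\tau}-\int_0^\tau\Bigr)c(s+\tau-t)\phi_j(t)\,dt ,
\]
and the right side converges uniformly as $\tau\downarrow0$. Let $E$ be the eigenspace for $\lambda_j$. Since $T-\lambda_j$ has a bounded inverse on $E^\perp$, the component of $g_\tau$ in $E^\perp$ converges in $L^2[0,1]$. Also $g_\tau\to\phi_j'$ as distributions on $(0,1)$. So the component in $E$ converges as a distribution, and hence in $L^2[0,1]$, because $E$ has finite dimension. Therefore $\phi_j'\in L^2[0,1]$ and
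\[
(T-\lambda_j)\phi_j'=\phi_j(1)\,c(\cdot-1)-\phi_j(0)\,c(\cdot).
\]
If $Th=0$, then the continuous function $Th$ vanishes at $0$ and $1$, and the last identity gives $\ip{\phi_j',h}=0$. So $\phi_j'=\sum_k\ip{\phi_j',\phi_k}\phi_k$. The inner product of the identity with $\phi_k$ is
\begin{equation}\label{comm}
(\lambda_k-\lambda_j)\ip{\phi_j',\phi_k}=\lambda_k[\phi_j\phi_k]_0^1=\lambda_k\{\ip{\phi_j',\phi_k}+\ip{\phi_k',\phi_j}\}.
\end{equation}

\emph{The generator.} Put $W_{jk}=\sqrt{\lambda_j/\lambda_k}\,\ip{\phi_j',\phi_k}$, so that $x_j'=\sum_kW_{jk}x_k$ in $L^2[0,1]$. By \eqref{comm}, $W_{jk}=-W_{kj}$ for all $j,k$, and
\[
W_{jk}=\frac{\sqrt{\lambda_j\lambda_k}}{\lambda_k-\lambda_j}\,[\phi_j\phi_k]_0^1\qquad\text{if }\lambda_j\ne\lambda_k .
\]
For large $j$ we have $\lambda_j\le\lambda_{j-1}/2$, and \eqref{bv} gives
\[
\sum_{k<j}W_{jk}^2\le16\,\frac{\lambda_j}{\lambda_{j-1}}\,\phi_j(0)^2\sum_{k<j}\phi_k(0)^2\le16C^2(j\log\lambda_j)^2\frac{\lambda_j}{\lambda_{j-1}} .
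\]
By \eqref{fast} and skew-symmetry, $W$ is Hilbert--Schmidt. It follows that $x(t)=x(0)+\int_0^tWx(s)\,ds$, and so $c(t)=\ip{e^{tW}x(0),x(0)}$. The spectral theorem for $W$ now gives \eqref{ap}, where the $\pm\ii\omega_k$ are eigenvalues of $W$. Infinitely many frequencies occur because $T$ has infinite rank. Finally, if $Th=0$, then the entire function $\widehat h$ vanishes at all $\omega_k$. These accumulate at zero, so $h=0$.
\end{proof}

\paragraph{The two examples.}
\begin{proof}[Proof of Proposition \ref{pr:ex}]
Apply Theorem \ref{th:main} with $\lambda=\upsilon$ and take the Gaussian process with the resulting covariance. Assertion (i) follows from \eqref{sm2} with $m=\lfloor|\xi|/20\rfloor$ if $|\xi|\ge20$, and from $\mu(\R)=\Lambda$ otherwise. For (ii) take $c(t)=1+2\sum_{j\ge1}\upsilon_{2j}\cos(2\pi jt)$ and note that $1\le\upsilon_{2j}/\upsilon_{2j+1}\le e$. In case (iii), condition \eqref{link} gives $|\log\lambda_j|=O(j^{2a})$ and
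\[
\lambda_j/\lambda_{j-1}\le d^2\exp\{-(j-1)^{2a-1}\},\qquad j\ge3 .
\]
So \eqref{fast} holds and Theorem \ref{th:rigid} applies. The same bound excludes a periodic covariance, for which $\lambda_j=\lambda_{j-1}$ infinitely often.
\end{proof}

\end{document}
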